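# Sum-of-squares certificates with Legendre denominators for quadratic integral inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study which quadratic integral inequalities can be proved by integrating by parts and completing squares, after the substitution $\boldsymbol u=\Lambda^m\boldsymbol\varphi$ with the Legendre operator $\Lambda=1-\operatorname{div}(g\nabla)$. We consider polynomial data on a smooth bounded domain $\{g>0\}$ of any dimension, and allow systems of any order, homogeneous boundary conditions and differential constraints. Such a certificate implies non-negativity on all smooth admissible fields twisted by an orthogonal representation of the fundamental group. Conversely, strict positivity on twisted fields and a Gårding inequality imply that a certificate exists. On a simply connected domain with regular constraints, every coercive functional therefore has a certificate, and the associated semidefinite programs converge to the exact optimum whenever one feasible functional is coercive. On every domain of our class that is not simply connected, some coercive functional has no certificate.**

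## I. INTRODUCTION

Stability thresholds and bounds on mean quantities for partial differential equations are often given by optimization problems of the form

$$\min_{\boldsymbol\gamma}\ \boldsymbol c^T\boldsymbol\gamma\quad\text{s.t.}\quad \mathcal F\{\boldsymbol u;\boldsymbol\gamma\}:=\int_\Omega f\,\mathrm dx\ge0\quad\forall\boldsymbol u\in H,\tag{1}$$

$$f=\sum_{|\alpha|,|\beta|\le k}(\partial^\alpha\boldsymbol u)^T\boldsymbol F_{\alpha\beta}(x;\boldsymbol\gamma)\,\partial^\beta\boldsymbol u .$$

Here $\boldsymbol u:\Omega\subset\mathbb R^n\to\mathbb R^q$ and $k\ge1$. The matrices $\boldsymbol F_{\alpha\beta}=\boldsymbol F_{\beta\alpha}^T$ are polynomial in $x$ and affine in $\boldsymbol\gamma$, and $H$ encodes boundary conditions and constraints such as incompressibility.

Valmorbida, Ahmadi and Papachristodoulou [3] search for a divergence whose addition makes the integrand a weighted sum of squares (SOS). The search is a semidefinite program (SDP), and its output is a pointwise identity. Fantuzzi and Wynn [1] observed that this method can stall far from the optimum, and proposed Legendre expansions with tail estimates as an alternative on an interval (see also [2]).

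Pointwise methods have since been proved sharp for Sturm–Liouville eigenvalues and Poincaré constants [4], and for certain convex problems [5]. Gaps were exhibited in [5], [6], and characterizing sharpness is posed as an open challenge in [4]. It is natural to ask whether the losses come from the particular formulation or from the pointwise nature of the proof.

In this work we answer that question for quadratic functionals. We apply the SOS method after writing $\boldsymbol u=\Lambda^m\boldsymbol\varphi$, where $\Lambda$ depends only on the domain. Theorem 1 identifies what is then provable, up to strictness and under a Gårding inequality: the inequalities that remain valid for multivalued fields with orthogonal monodromy. For smooth domains and regular constraints, the method certifies all coercive functionals if and only if the domain is simply connected (Theorems 2 and 3). The leading coefficients may depend on $x$, and the integrand need not be convex in the highest derivatives.

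The operator $\Lambda^m$ acts as a denominator in the sense of Hilbert's 17th problem. The closest earlier results are Reznick's theorem for positive definite forms [7] and Schmüdgen's strict Positivstellensatz for the Weyl algebra [8]. The latter concerns operators on all of $\mathbb R^n$, with denominators built from the harmonic oscillator. We know of no earlier counterpart for domains with boundary.

From [8] we borrow the plan of splitting a separating functional into a genuine part and a part at infinite frequency. The latter resembles an H-measure [18]. We also use the separation theorem of [10] and the idea of analytic vectors [11], [12]. The new steps are the reconstruction of a flat bundle from the functional and the analysis of concentration at the boundary. A two-valued field already underlies a counterexample in [6].

*Notation.* Throughout, $g$ is a real polynomial such that $\Omega=\{g>0\}$ is bounded and connected, and $\nabla g\ne0$ wherever $g=0$. We write $g_i=\partial_ig$ and

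$$\Lambda=1-\operatorname{div}(g\nabla),\qquad N=\sum_i g_i\partial_i,\qquad X_{il}=g_i\partial_l-g_l\partial_i .\tag{2}$$

For $g=1-x^2$, the eigenfunctions of $\Lambda$ are the Legendre polynomials. The fields $X_{il}$ are divergence-free and annihilate $g$. The algebra of differential operators with real polynomial coefficients is $\mathcal D$, and $H^k$ is the usual Sobolev space. The symbols $C$ and $\lesssim$ refer to real constants. We omit $\boldsymbol\gamma$ when it is fixed.

## II. MOTIVATING EXAMPLE

The energy stability problem for the Kuramoto–Sivashinsky equation in [1] asks for the largest $\gamma$ such that

$$\int_{-1}^1\left[(u'')^2-\gamma(u')^2\right]\mathrm dx\ge0\tag{3}$$

whenever $u(\pm1)=0$ and $u',u''$ are periodic. The answer is $\pi^2$.

Suppose that the integrand equals $\sigma+J'$, where $\sigma\ge0$ and $J$ are quadratic forms in the derivatives of $u$ at $x$, and that the boundary conditions imply $J|_1-J|_{-1}\ge0$. Reversing the sign of all derivatives at $x=1$ does not change $J|_1$. The same identity therefore proves (3) for antiperiodic data, and $u=\cos(\pi x/2)$ forces $\gamma\le\pi^2/4$. This bound concerns the certificates just described; we do not analyze the implementation tested in [1]. It shows that pointwise identities cannot detect monodromy.

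A second obstruction is algebraic. Rapidly oscillating test functions show that a pointwise certificate makes the principal symbol a sum of squares, and positive forms need not be sums of squares. We will see that $\Lambda^m$ removes this obstruction, including at the boundary, and that only the first remains.

## III. INNER SDP RELAXATIONS

### A. Certificates

Let $\boldsymbol A$ and $\boldsymbol B$ be matrices over $\mathcal D$, of order at most $k$ and $k-1$ respectively. Either may be zero. We take

$$H=\{\boldsymbol u\in H^k(\Omega;\mathbb R^q):\ \boldsymbol{Au}=0\text{ in }\Omega,\ \ \boldsymbol{Bu}=0\text{ on }\partial\Omega\}.$$

We call $\mathcal F$ *coercive* if $\mathcal F\{\boldsymbol u\}\ge\kappa\|\boldsymbol u\|_{H^k}^2$ on $H$ for some $\kappa>0$. We say that it satisfies a *Gårding inequality* if, for some $\kappa,K>0$ and all $\boldsymbol u\in H^k$,

$$\mathcal F\{\boldsymbol u\}+K\left(\|\boldsymbol{Au}\|_{L^2}^2+\|\boldsymbol{Bu}\|_{H^{1/2}(\partial\Omega)}^2+\|\boldsymbol u\|_{L^2}^2\right)\ge\kappa\|\boldsymbol u\|_{H^k}^2.\tag{4}$$

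A *linear expression* in $\boldsymbol\varphi=(\varphi^1,\dots,\varphi^q)$ is a sum $\sum_lD_l\varphi^l$ with $D_l\in\mathcal D$. A *quadratic expression* is a sum of products of two linear expressions. Both are polynomials in $x$ and the symbols $\partial^\alpha\varphi^l$, and are differentiated by the Leibniz rule.

*Definition 1:* A *certificate of level $m$* for $\mathcal F$ is a pair of polynomial identities

$$f=\sigma_0+g\sigma_1+\operatorname{div}\boldsymbol J+\boldsymbol a^T\boldsymbol{Au},\qquad \nabla g\cdot\boldsymbol J=g\,r+\boldsymbol b^T\boldsymbol{Bu},\tag{5}$$

in which $\boldsymbol u=\Lambda^m\boldsymbol\varphi$. Here $\sigma_0,\sigma_1$ are sums of squares of linear expressions in $\boldsymbol\varphi$, the entries of $\boldsymbol a,\boldsymbol b$ are linear expressions, and $r$ and the entries of $\boldsymbol J$ are quadratic expressions.

Let $\Gamma_m$ be the set of $\boldsymbol\gamma$ that have a certificate of level $m$ with all degrees and derivative orders at most $m^2$. Representing $\sigma_0,\sigma_1$ by Gram matrices shows that minimizing $\boldsymbol c^T\boldsymbol\gamma$ over $\Gamma_m$ is an SDP. The substitution $\boldsymbol\varphi\mapsto\Lambda\boldsymbol\varphi$ raises the level by one, and raises degrees and orders by a bounded amount. Hence any $\boldsymbol\gamma$ with a certificate lies in $\Gamma_m$ for all large $m$.

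### B. Twisted fields

An orthogonal representation of $\pi_1(\Omega)=\pi_1(\overline\Omega)$ on a real Hilbert space defines a flat bundle $\mathcal E$ over $\overline\Omega$. Locally, its sections are Hilbert-valued functions, and two local descriptions differ by a constant orthogonal operator.

A *twisted field* is a $q$-tuple $\boldsymbol U$ of $H^k$ sections of such a bundle. It is *admissible* if $\boldsymbol{AU}=0$ in $\Omega$ and $\boldsymbol{BU}=0$ on $\partial\Omega$. We define $\mathcal F\{\boldsymbol U\}$ by replacing the products in $f$ with inner products.

*Lemma 1 (Soundness):* If $\mathcal F$ has a certificate, then $\mathcal F\{\boldsymbol U\}\ge0$ for every admissible twisted field that is smooth on $\overline\Omega$.

*Proof:* See Appendix I. □

### C. Existence of certificates

Introduce symbols $\boldsymbol u_0=\boldsymbol u,\boldsymbol u_1,\boldsymbol u_2,\dots$ related by $\boldsymbol u_j=\Lambda\boldsymbol u_{j+1}$, and let $u_j$ stand for any component of $\boldsymbol u_j$. Let $V$ be the space of linear expressions in some $\boldsymbol u_j$, identified across levels by these relations. Treat quadratic expressions in the same way. The integrands that have a certificate then form a convex cone.

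Suppose that $f$ lies outside this cone. By [10, Theorem 2.1], a point outside any convex cone in a real vector space can be separated from it by an $\mathbb R$-linear map $\omega$ into a real closed field containing $\mathbb R$. That is, $\omega\ge0$ on the cone and $\omega(f)<0$. In particular, $\omega$ annihilates $\boldsymbol a^T\boldsymbol{Au}$, and it annihilates $\operatorname{div}\boldsymbol J$ whenever $\boldsymbol J$ satisfies the second identity in (5). Write $\langle v,y\rangle=\omega(vy)$ and $\|v\|^2=\omega(v^2)$.

By Schmüdgen's theorem [16], a polynomial $p>0$ on $\overline\Omega$ has the form $s_0+gs_1$ with $s_0,s_1$ SOS. Thus $\omega(pv^2)\ge0$ and $\omega(gpv^2)\ge0$. Inside $\omega$ we may therefore bound polynomial coefficients by constants, cancel positive polynomial factors, and use Young's inequality with real parameters. This gives $0<-\omega(f)\lesssim\sum_{|\alpha|\le k}\|\partial^\alpha\boldsymbol u\|^2$, so we can normalize

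$$\sum_{|\alpha|\le k}\|\partial^\alpha\boldsymbol u\|^2=1.\tag{6}$$

For integers $w,d$, let $\mathcal D^{w,d}$ be spanned by the operators $p\,g^a\partial^\alpha$ with $p$ a polynomial, *weight* $|\alpha|-a\le w$ and order $|\alpha|\le d$. Both indices add under composition, and $\Lambda\in\mathcal D^{1,2}$. Set

$$\|v\|_{w,d}^2=\sum_{|\alpha|\le d}\big\|g^{\max(|\alpha|-w,0)}\partial^\alpha v\big\|^2,\qquad V^{w,d}=\operatorname{span}\bigcup_{j\ge0}\mathcal D^{k+j+w,\,k+2j+d}\,u_j .$$

*Lemma 2 (Estimates):* If $0\le w\le d$, then $\|v\|^2_{w+1,d+2}\lesssim\|\Lambda v\|^2_{w,d}$ for all $v\in V$.

*Proof:* See Appendix II. □

Call $v$ *finite* if $\|v\|^2$ is bounded by a real number. By (6) and Lemma 2, all elements of $V^{0,0}$ are finite. For finite $v,y$ we now replace $\langle v,y\rangle$ by its standard part, the real number infinitesimally close to it. Factoring out null vectors and completing gives a Hilbert space $\mathcal H$. Since $\|pv\|\le\max_{\overline\Omega}|p|\,\|v\|$, multiplication by polynomials extends to an action of $C(\overline\Omega)$ on $\mathcal H$ by self-adjoint operators.

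*Lemma 3 (Regular part):* There are a flat bundle $\mathcal E$ and an isometric embedding $L^2(\Omega;\mathcal E)\subset\mathcal H$ that respects multiplication by $C(\overline\Omega)$. If $P$ is the orthogonal projection onto this subspace and $Q=1-P$, then:

1) $P(Du_j)=D(Pu_j)$ as distributions, for $D\in\mathcal D^{k+j,k+2j}$.
2) $gQv=0$ for $v\in V^{0,-1}$, and $Qv=0$ for $v\in V^{-1,-1}$.
3) $\boldsymbol U=P\boldsymbol u$ is an admissible twisted field.

*Proof:* See Appendix III. □

*Lemma 4 (Singular part):* If (4) holds, then

$$\sum_{\alpha,\beta}\langle Q\partial^\alpha\boldsymbol u,\boldsymbol F_{\alpha\beta}Q\partial^\beta\boldsymbol u\rangle\ge\kappa\sum_{|\alpha|\le k}\|Q\partial^\alpha\boldsymbol u\|^2 .$$

*Proof:* See Appendix IV. □

**Theorem 1:** Suppose that $\mathcal F$ satisfies (4) and that $\mathcal F\{\boldsymbol U\}>0$ for every nonzero admissible twisted field. Then $\mathcal F$ has a certificate. Conversely, a functional with a certificate is non-negative on all admissible twisted fields that are smooth on $\overline\Omega$.

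*Proof:* The converse is Lemma 1. If there is no certificate, construct $\omega$ as above. Take the standard part of $\omega(f)<0$, split it with $P$ and $Q$, and use (6) and Lemmas 3 and 4. We obtain

$$0\ge\mathcal F\{\boldsymbol U\}+\kappa\left(1-\|\boldsymbol U\|_{H^k}^2\right),\qquad\|\boldsymbol U\|_{H^k}\le1 .$$

The right-hand side of the first inequality is positive whether or not $\boldsymbol U=0$, a contradiction. □

To apply this to (1), we need the constraints to be regular.

*Assumption 1:* The map $(\boldsymbol A,\boldsymbol B):H^k\to L^2(\Omega)\times H^{1/2}(\partial\Omega)$ has closed range, and the elements of $H$ that are smooth on $\overline\Omega$ are dense in $H$.

This holds without constraints, for Dirichlet conditions, for $n=1$ and $\boldsymbol A=0$, and for divergence-free $H^1$ fields with no-slip conditions [15, Ch. III].

**Theorem 2:** Let $\Omega$ be simply connected and let Assumption 1 hold. Then every coercive functional has a certificate, and every point of $\Gamma_m$ is feasible for (1). If $\mathcal F\{\cdot\,;\boldsymbol\gamma_0\}$ is coercive for some $\boldsymbol\gamma_0$, then $\inf_{\Gamma_m}\boldsymbol c^T\boldsymbol\gamma$ converges to the optimal value of (1).

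*Proof:* Let $\mathcal F$ be coercive. Since the range is closed, every $\boldsymbol u\in H^k$ lies within distance $C(\|\boldsymbol{Au}\|_{L^2}+\|\boldsymbol{Bu}\|_{H^{1/2}})$ of $H$. Young's inequality then gives (4).

Every flat bundle is trivial, so the coordinates $\boldsymbol U_\iota$ of an admissible twisted field in an orthonormal basis belong to $H$. Hence $\mathcal F\{\boldsymbol U\}=\sum_\iota\mathcal F\{\boldsymbol U_\iota\}>0$ unless $\boldsymbol U=0$, and Theorem 1 applies.

Feasibility follows from Lemma 1 and density. Finally, if $\boldsymbol\gamma$ is feasible and $0<\varepsilon<1$, then $(1-\varepsilon)\boldsymbol\gamma+\varepsilon\boldsymbol\gamma_0$ gives a coercive functional, so it lies in $\Gamma_m$ for all large $m$. □

## IV. SHARPNESS

Simple connectivity cannot be weakened in Theorem 2. The construction below is a version of the Aharonov–Bohm effect.

**Theorem 3:** If $\Omega$ is not simply connected, there is a coercive functional with $k=1$, $q=2$ and $\boldsymbol A=\boldsymbol B=0$ that has no certificate of any level.

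*Proof:* Choose a smooth embedded loop that is not contractible in $\Omega$, and a thin tubular neighborhood $O$ with $\overline O\subset\Omega$. Induce to $\pi_1(\Omega)$ a nontrivial character of the cyclic subgroup generated by the loop. In the resulting unitary representation the loop has an eigenvalue different from 1. Near $\overline O$, the associated bundle therefore has a smooth unit section $e$ with $\nabla e=\mathrm i\eta e$, where $\eta$ is a real closed one-form whose period is not in $2\pi\mathbb Z$. Extend $\eta|_{\overline O}$ smoothly to $\overline\Omega$.

Let $\mu_0$ and $\mu_1$ be the minima of $\int|\nabla u|^2$ and $\int|\nabla u-\mathrm i\eta u|^2$ over $u\in H^1_0(O;\mathbb C)$ with unit $L^2$ norm. Where $u\neq0$,

$$|\nabla u-\mathrm i\eta u|^2=|\nabla|u||^2+|u|^2|\nabla\arg u-\eta|^2 .$$

Thus $\mu_1\ge\mu_0$. Equality would make $|u|$ the positive ground state and give $\eta=\nabla\arg u$, contradicting the period. Fix $\mu\in(\mu_0,\mu_1)$ and, for $u=u^1+\mathrm iu^2$, set

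$$\mathcal F\{\boldsymbol u\}=\int_\Omega\Big[|\nabla u-\mathrm i\eta u|^2+\big(K\operatorname{dist}(x,O)-\mu\big)|u|^2\Big]\mathrm dx .$$

By Rellich's theorem, its minimum over $u\in H^1(\Omega;\mathbb C)$ with unit $L^2$ norm tends to $\mu_1-\mu>0$ as $K\to\infty$. So $\mathcal F$ is coercive for large $K$.

Now regard the bundle as real and take $\boldsymbol U=(\chi e,-\mathrm i\chi e)$ with real $\chi\in C_c^\infty(O)$. Then $\mathcal F\{\boldsymbol U\}=2\int(|\nabla\chi|^2-\mu\chi^2)$, which is negative for suitable $\chi$. Both properties survive uniform approximation of the coefficients by polynomials, and Lemma 1 excludes a certificate. □

*Remark 1:* No fixed level suffices, even for the Dirichlet problem on a ball with $n=k=3$ and $q=1$. Given $m$, there is a non-negative ternary sextic $p$ such that $|\zeta|^{4m}p(\zeta)$ is not SOS [14, Theorem 1]. The SOS cone is closed, so $p$ can be taken positive definite. A constant-coefficient functional with symbol $p$ is then coercive on $H^3_0$.

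Suppose it had a certificate of level $m$. Integrate (5) for $\varphi=\chi\cos(\lambda\zeta\cdot x)$ and $\varphi=\chi\sin(\lambda\zeta\cdot x)$, with $0\neq\chi\in C_c^\infty(\Omega)$, and add the results. The leading power of $\lambda$ exhibits $|\zeta|^{4m}p(\zeta)\int g^{2m}\chi^2$ as an integral of squares of forms in $\zeta$. It is therefore SOS, a contradiction.

## V. EXAMPLES

### A. The Kuramoto–Sivashinsky equation

Conditions that couple the ends of an interval can be localized by folding it. Put $u^\pm(x)=u(\pm(1+x)/2)$ for $x\in[-1,1]$. Then (3) becomes

$$\sum_\pm\int_{-1}^1\left[8(\partial^2u^\pm)^2-2\gamma(\partial u^\pm)^2\right]\mathrm dx\ge0,$$

with $\boldsymbol{Bu}=(u^+-u^-,\ (1+x)u^+,\ \partial u^++\partial u^-)$. The condition on $u''$ disappears on taking the $H^2$ closure. Wirtinger's inequality gives coercivity for $\gamma<\pi^2$, so the SDP values converge to $\pi^2$.

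### B. Incompressible flows and elasticity

Let $\Omega\subset\mathbb R^3$ be simply connected. The energy stability limit of a flow with polynomial velocity $\boldsymbol v$ is the largest $\gamma$ such that

$$\int_\Omega\left[|\nabla\boldsymbol u|^2+\gamma\,\boldsymbol u^T(\nabla\boldsymbol v)\boldsymbol u\right]\mathrm dx\ge0$$

for divergence-free $\boldsymbol u\in H^1_0$. The sharp constant in Korn's second inequality is the largest $\gamma$ such that

$$\int_\Omega\left[|\operatorname{sym}\nabla\boldsymbol u|^2+|\boldsymbol u|^2-\gamma|\nabla\boldsymbol u|^2\right]\mathrm dx\ge0$$

for all $\boldsymbol u\in H^1$. Both functionals are coercive at $\gamma=0$, so Theorem 2 gives certified lower bounds that converge to the exact constants. The second integrand is not convex in $\nabla\boldsymbol u$ for any $\gamma>0$.

## VI. CONCLUSION

For coercive functionals with polynomial data and regular constraints on a smooth domain, monodromy is the only obstruction to a pointwise SOS proof with a Legendre denominator. Our argument gives no upper bound on the level $m$, and we make no claim about computational efficiency. Bounds in terms of the coercivity constant, and an extension to domains with corners, remain open.

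## APPENDIX I: PROOF OF LEMMA 1

We use the following theorem of Baouendi and Goulaouic [9]. If $s\ge0$ is an integer and $\psi\in H^s(\Omega)$, the weak solution of $\Lambda\varphi=\psi$ with $\varphi,\sqrt g\nabla\varphi\in L^2$ satisfies

$$\|\varphi\|_{H^{s+1}}^2+\|g\varphi\|_{H^{s+2}}^2\lesssim\|\psi\|_{H^s}^2.\tag{7}$$

Given a smooth section $U$, the Lax–Milgram lemma provides a section $\Phi$ with $\Lambda\Phi=U$ and $\Phi,\sqrt g\nabla\Phi\in L^2$. Suppose that $\Phi\in H^s$ and $g\Phi\in H^{s+1}$, as is true for $s=0$. For a cutoff $\chi$ supported in a trivializing patch of $\overline\Omega$,

$$\Lambda(\chi\Phi)=\chi U-2g\nabla\chi\cdot\nabla\Phi-\operatorname{div}(g\nabla\chi)\Phi\in H^s .$$

Applying (7) to the coordinates of $\chi\Phi$ in an orthonormal basis and summing raises $s$ by one. Hence $\Phi$ is smooth on $\overline\Omega$.

By iteration, $\boldsymbol U=\Lambda^m\boldsymbol\Phi$ with $\boldsymbol\Phi$ smooth. Summing (5) over local coordinates of $\boldsymbol\Phi$ shows that it holds with inner products in place of products. The flux vanishes on $\partial\Omega$, so $\mathcal F\{\boldsymbol U\}=\int(\sigma_0+g\sigma_1)\ge0$. □

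## APPENDIX II: PROOF OF LEMMA 2

In this appendix, inequalities are in the ordered field. Put $h=|\nabla g|^2+g$, which is positive on $\overline\Omega$. Integrations by parts whose fluxes are divisible by $g$ give

$$\langle\Lambda v,v\rangle=\|v\|^2+\omega(g|\nabla v|^2),\tag{8}$$

$$\langle v-\Lambda v,Nv\rangle=\tfrac12\omega\big((|\nabla g|^2+g\Delta g)|\nabla v|^2\big)-\sum_{i,l}\omega\big(g\,(\partial_ig_l)\,\partial_iv\,\partial_lv\big),\tag{9}$$

$$\|v-\Lambda v\|^2=\sum_{i,l}\langle\partial_l(g\partial_iv),\partial_i(g\partial_lv)\rangle\ge\tfrac12\|g\nabla^2v\|^2-C\|\nabla v\|^2.\tag{10}$$

By (8) and (9), $\frac12\omega(h|\nabla v|^2)\le\langle v-\Lambda v,Nv\rangle+C\langle\Lambda v,v\rangle$. Fix $s\ge0$ and write $\Lambda v=(\Lambda-sN)v+sNv$. Discard the term $-s\|Nv\|^2$, apply Young's inequality, and then use (10). The result is

$$\|v\|_{1,2}^2\lesssim\|(\Lambda-sN)v\|^2+\|v\|^2.\tag{11}$$

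Since (8) gives $\|v\|^2\le\|\Lambda v\|^2$, the case $d=0$ follows.

We proceed by induction on $d$. Let $d\ge1$ and $w'=\min(w,d-1)$. The inductive hypothesis controls $\|Dv\|^2$ for all $D\in\mathcal D^{w'+1,d+1}$, and we call such operators *remainders*.

Consider the words $W=Y_1\cdots Y_{d-s}N^s$, where each $Y$ is some $X_{il}$ or $g\partial_i$, and at least $d-w$ are of the second kind. We have $[Y,\Lambda]\in\mathcal D^{1,2}$ and, by Lagrange's identity,

$$[N,\Lambda]\equiv-|\nabla g|^2\Delta\equiv-N^2-\sum_{i<l}X_{il}^2\pmod{\mathcal D^{1,2}} .$$

A product of an element of $\mathcal D^{1,2}$ with $d-1$ letters of $W$ is a remainder. So is the error from reordering $d+1$ letters of total weight at most $w+1$. Hence, modulo remainders,

$$(\Lambda-sN)W\equiv W\Lambda+s\sum_{i<l}X_{il}W_{il},\qquad W_{il}=X_{il}Y_1\cdots Y_{d-s}N^{s-1}.$$

Each $W_{il}$ is a word with smaller $s$, and $W$ is itself a remainder. Applying (11) to $Wv$ and inducting on $s$ gives $\|Wv\|^2_{1,2}\lesssim\|\Lambda v\|_{w,d}^2$.

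Finally, $h\partial_i=g_iN+\sum_lg_lX_{li}+g\partial_i$. For $|\alpha|=d$, the operator $h^wg^{d-w}\partial^\alpha$ is therefore a polynomial combination of words, modulo $\mathcal D^{w',d-1}$. This controls $\|h^wg^{d-w}\partial^\alpha v\|_{1,2}^2$. Expanding the derivatives and cancelling $h^w$ controls first $g^{d-w}\nabla\partial^\alpha v$ and then $g^{d-w+1}\nabla^2\partial^\alpha v$. All other terms of $\|v\|^2_{w+1,d+2}$ come from remainders. □

## APPENDIX III: PROOF OF LEMMA 3

### A. Boundary mass

For $v,y\in\mathcal H$, define a measure on $\overline\Omega$ by $\int p\,\mathrm d\mu_{v,y}=\langle pv,y\rangle$. If $v,y$ and their first derivatives are finite, then

$$\int\partial_ip\,\mathrm d\mu_{v,y}+\int p\,\mathrm d(\mu_{\partial_iv,y}+\mu_{v,\partial_iy})=0\tag{12}$$

for $p\in g\mathbb R[x]$, and by density for $p\in gC^\infty(\overline\Omega)$. Take $y=v$ and $p=g_i\,g\,\chi(g/\varepsilon)$, where $\chi\in C_c^\infty(\mathbb R)$ and $\chi(0)=1$. Summing over $i$ and letting $\varepsilon\to0$ gives $\int_{\partial\Omega}|\nabla g|^2\mathrm d\mu_{v,v}=0$. Thus

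$$\mu_{v,v}(\partial\Omega)=0.\tag{13}$$

### B. Analytic vectors

Let $\mathcal H_0$ be the closed span of all the $u_j$. By (8) and its polarization, the shift $R:u_j\mapsto u_{j+1}$ extends to a self-adjoint operator on $\mathcal H_0$ with $0\le R\le1$. Let $\mathcal H^\lambda$ be its spectral subspace for $[1/\lambda,1]$.

If $D\in\mathcal D$ has order at most $j$, Lemma 2 shows that $DR^j$ extends to a bounded map $\mathcal H_0\to\mathcal H$. For $z\in\mathcal H^\lambda$ define $Dz=(DR^j)(R^{-j}z)$, which is independent of $j$. Then $(D\Lambda)z=D(R^{-1}z)$.

Let $\mathcal S$ be the $\mathcal D$-module of formal finite sums of such terms $Dz$, with $\lambda$ arbitrary. Each $\psi\in\mathcal S$, together with any finite number of its derivatives, is a limit of finite expressions and their corresponding derivatives. Thus (12) and (13) hold on $\mathcal S$.

By (12), all distributional derivatives of $\mu_{\psi,\psi'}$ in $\Omega$ are measures. It therefore has a smooth density $\rho(\psi,\psi')$, and

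$$\partial_i\rho(\psi,\psi')=\rho(\partial_i\psi,\psi')+\rho(\psi,\partial_i\psi').\tag{14}$$

Let $\delta=\deg g$, and let $a_r<\infty$ be the supremum of $\|g^r\partial^\alpha z\|$ over $|\alpha|=r$ and $z$ in the unit ball of $\mathcal H^\lambda$. For $y=\partial^\beta z$ with $|\beta|=r-1$,

$$\|g^r\nabla y\|^2=-\langle g^{r-1}y,\ g^{r+1}\Delta y+2r\,g^rNy\rangle .$$

To estimate $g^{r+1}\Delta y$, apply $g^r\partial^\beta$ to $g\Delta z=z-Nz-R^{-1}z$ and use the Leibniz rule. For $r\ge\max(\lambda,2\delta)$ we obtain

$$a_r^2\le C\,r\,a_{r-1}\sum_{i=0}^{\delta}r^ia_{r-i},\qquad\text{hence}\qquad a_r\le C'\sum_{i=1}^\delta r^ia_{r-i},$$

with constants independent of $r$ and $\lambda$. By induction, $a_r\le C_\lambda C_0^r\,r!$ with $C_0$ independent of $\lambda$.

Combine this with (14), the Cauchy–Schwarz inequality and the embedding $W^{n,1}_{\rm loc}\subset L^\infty_{\rm loc}$. On each compact $Z\subset\Omega$ we get

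$$\rho(\partial^\alpha\psi,\partial^\alpha\psi)^{1/2}\le C_{\psi,Z}\,C_Z^{|\alpha|}\,|\alpha|!\,,\tag{15}$$

where $C_Z$ does not depend on $\psi\in\mathcal S$.

### C. The flat bundle

For $x\in\Omega$, let $\mathcal E_x$ be the Hilbert space obtained from $\mathcal S$ and the form $\rho(\cdot,\cdot)(x)$. Write $\psi(x)$ for the class of $\psi$. By (15), the series

$$\Psi_x(x')=\sum_\alpha\frac{(x'-x)^\alpha}{\alpha!}(\partial^\alpha\psi)(x)$$

converges in $\mathcal E_x$, on a ball whose radius is locally uniform in $x$ and independent of $\psi$.

By (14), $\|\Psi_x(x')\|^2$ is the Taylor series of $\rho(\psi,\psi)$. By (15), it equals $\rho(\psi,\psi)(x')$ after a uniform reduction of the radius. So $\tau_{xx'}:\psi(x')\mapsto\Psi_x(x')$ defines an isometry $\mathcal E_{x'}\to\mathcal E_x$.

Termwise differentiation gives $\partial^\beta\Psi_x(x')=\tau_{xx'}(\partial^\beta\psi)(x')$. Re-expanding $\Psi_x$ about $x'$ then gives $\tau_{xx''}=\tau_{xx'}\tau_{x'x''}$ for nearby points. The case $x''=x$ shows that these isometries are onto. They are therefore the parallel transport of a flat bundle $\mathcal E$. Each $\psi$ is a smooth section over $\Omega$, and $\mathcal D$ acts on it in the usual way.

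By (13), the closure of $\mathcal S$ in $\mathcal H$ embeds isometrically in $L^2(\Omega;\mathcal E)$. It is invariant under $C(\overline\Omega)$. Near $x$, the parallel section with value $\psi(x)$ is

$$x'\mapsto\sum_\alpha\frac{(x-x')^\alpha}{\alpha!}(\partial^\alpha\psi)(x').\tag{16}$$

The partial sums lie in $\mathcal S$ and converge with all derivatives. Cutoff multiples of these sections span a dense subspace of $L^2(\Omega;\mathcal E)$, so the embedding is onto.

### D. The three assertions

The identity $\langle Du_j,p\psi\rangle=\langle u_j,D^*(p\psi)\rangle$ holds for $\psi\in\mathcal S$ and polynomials $p$ divisible by a high power of $g$. By density it holds for $p\in C_c^\infty(\Omega)$. With (16), this proves part 1.

For part 2, we may take $j\ge1$, since $u_0=\Lambda u_1$. We show by induction on $|\alpha|\le k+2j-1$ that $Q(g^a\partial^\alpha u_j)=0$ for large $a$. For $\alpha=0$ this holds because the range of $R$ lies in the closure of $\bigcup_\lambda\mathcal H^\lambda$. For $y=\partial^\beta u_j$ with $|\beta|\le k+2j-2$,

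$$\|g^a\partial_iy\|^2=-\langle g^{a-1}y,\ g^{a+1}\partial_i^2y+2a\,g^ag_i\partial_iy\rangle .$$

For large $a$, part 1 and ordinary integration by parts give the same identity for the $P$-parts. It therefore holds for the $Q$-parts, where the right-hand side vanishes by induction.

It follows that $Qv$ is supported on $\partial\Omega$ for $v\in V^{0,-1}$. If $v\in V^{-1,-1}$, then $\nabla v$ is finite, and (13) gives $Qv=0$.

For part 3, part 1 shows that $\boldsymbol U\in H^k$, and $\|\boldsymbol{Au}\|=0$ gives $\boldsymbol{AU}=0$. A component $v$ of $\boldsymbol{Bu}$ lies in $V^{-1,-1}$, so $v=Pv$. Since $\omega$ annihilates $\operatorname{div}(v^2\nabla g)$,

$$0=\langle(\Delta g)v,v\rangle+2\langle v,Nv\rangle=-\int_{\partial\Omega}|\nabla g|\,|Pv|^2\,\mathrm dS .$$

Thus $\boldsymbol{BU}=0$ on $\partial\Omega$. □

## APPENDIX IV: PROOF OF LEMMA 4

We first localize the $Q$-part at a point. At a boundary point we split off a genuine function on a half-line. What remains is controlled by the principal symbol.

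### A. Localization

Let $f_x$ be the principal part of $f+K|\boldsymbol{Au}|^2-\kappa\sum_{|\alpha|\le k}|\partial^\alpha\boldsymbol u|^2$, with coefficients frozen at $x$. Let $\boldsymbol S_x(\zeta)$ be its symbol, a real symmetric matrix of forms of degree $2k$. Let $\boldsymbol B_x$ be the frozen part of $\boldsymbol B$ of order $k-1$.

Inequality (4) has two classical consequences (cf. [13]).

(G1) $\boldsymbol S_x(\zeta)\succeq0$ for all $x\in\overline\Omega$ and $\zeta\in\mathbb R^n$.

(G2) Let $n\ge2$ and $x\in\partial\Omega$, and rotate so that the inner normal is $e_n$. For a unit vector $\theta\in\mathbb R^{n-1}$, replace $\nabla$ by $(\mathrm i\theta,\mathrm d/\mathrm dt)$. Then the Hermitian form $\int_0^\infty f_x\,\mathrm dt$ is non-negative on all $\boldsymbol Y\in H^k(\mathbb R_+;\mathbb C^q)$ with $\boldsymbol B_x\boldsymbol Y(0)=0$.

For (G1), test (4) with localized plane waves of high frequency. For (G2), flatten the boundary near $x$, test with $\varepsilon^{k-n/2}\boldsymbol W(\cdot/\varepsilon)$ and let $\varepsilon\to0$. Then take $\boldsymbol W=\delta^{(n-1)/2}\chi(\delta x')e^{\mathrm i\theta\cdot x'}\boldsymbol Y(t)$ and let $\delta\to0$. This gives $\int f_x\,\mathrm dt+C|\boldsymbol B_x\boldsymbol Y(0)|^2\ge0$ for smooth $\boldsymbol Y$ of bounded support, hence on $H^k$.

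Since $V$ has countable dimension, the Radon–Nikodym theorem provides a finite measure $\nu$ on $\overline\Omega$ and positive semidefinite forms $\langle\cdot,\cdot\rangle_x$ on $V^{0,0}$ such that

$$\langle pQv,Qy\rangle=\int p(x)\langle v,y\rangle_x\,\mathrm d\nu(x).$$

Because $\|\boldsymbol{Au}\|=0$ and $Q$ annihilates lower derivatives of $\boldsymbol u$, it suffices to prove that $f_x$, evaluated with $\langle\cdot,\cdot\rangle_x$, is non-negative for $\nu$-almost every $x$.

For almost every $x$, a polynomial $p$ acts as the scalar $p(x)$, and $V^{-1,-1}$ is null. If $x\in\Omega$, then $V^{0,-1}$ is null by Lemma 3. If $x\in\partial\Omega$, then $V^{-1,0}\subset V^{-1,-1}+gV^{0,0}$ is null. Moreover, for $v,y\in V^{-1,-1}$,

$$\langle\partial_iv,\partial_ly\rangle_x=\langle\partial_lv,\partial_iy\rangle_x\quad\text{if }v\in gV^{0,-1}\text{ or }v\text{ is a component of }\boldsymbol{Bu},\tag{17}$$

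$$\langle Xv,X'y\rangle_x=\langle X'v,Xy\rangle_x\quad\text{if }X,X'\in\{X_{il}\},\tag{18}$$

while for $v,y\in V^{0,-1}$,

$$\langle g\partial_iv,y\rangle_x+\langle v,g\partial_iy\rangle_x+g_i(x)\langle v,y\rangle_x=0.\tag{19}$$

To see this, apply $\omega$ to the divergences of

$$pv(\partial_ly\,e_i-\partial_iy\,e_l),\qquad pv\big((X'y)X-(Xy)X'\big),\qquad pgvy\,e_i,$$

where $p$ is any polynomial. The resulting identities contain only finite factors. They also hold for the $P$-parts, by Lemma 3 and ordinary integration by parts; in (17) we use $Pv\in H^1_0$. Subtracting gives them for the $Q$-parts. Every term not displayed in (17)–(19) has a factor in $V^{-1,-1}$ and drops out.

### B. The half-space model

Fix such an $x\in\partial\Omega$, with inner normal $e_n$. Interior points are treated at the end.

Let $\mathcal D_0$ be the complex algebra generated by $\partial_1,\dots,\partial_n$ and a coordinate $t$ with $[\partial_i,t]=\delta_{in}$. Set $L=-t\Delta-\partial_n$. Consider expressions over $\mathcal D_0$ in symbols $\boldsymbol u_j=L\boldsymbol u_{j+1}$. Let $M^{w,d}$ be the span of the monomials $t^a\partial^\alpha u_j$ with

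$$|\alpha|-a=k+j+w,\qquad|\alpha|\le k+2j+d .$$

On $M^{0,0}$, the assignment $t^a\partial^\alpha u_j\mapsto|\nabla g(x)|^{j-a}g^a\partial^\alpha u_j$ respects the relations between levels up to null vectors. Indeed, in a Leibniz expansion each first derivative of $g$ may be frozen at $x$, and all terms of lower weight are null. We thus obtain a positive semidefinite Hermitian form on $M^{0,0}$, again written $\langle\cdot,\cdot\rangle$, and its Hilbert space $\mathcal H_x$.

For the same reason, (17)–(19) become

$$\langle\partial_iv,\partial_ly\rangle=\langle\partial_lv,\partial_iy\rangle\qquad(v,y\in M^{-1,-1}),\tag{20}$$

valid if $i,l<n$ or if one of $v,y$ lies in $tM^{0,-1}$, and

$$\langle t\partial_iv,y\rangle+\langle v,t\partial_iy\rangle+\delta_{in}\langle v,y\rangle=0\qquad(v,y\in M^{0,-1}).\tag{21}$$

The identity in (20) also holds when $v$ is a component of $\boldsymbol B_x\boldsymbol u$. We use that case only once.

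Let $v,y\in M^{-1,-2}$ and $i<n$. Writing $L=-\sum_l\partial_lt\partial_l$ and applying (20) and (21) gives

$$\langle\partial_iv,Ly\rangle=-\langle Lv,\partial_iy\rangle,\tag{22}$$

$$-\operatorname{Re}\langle(L-s\partial_n)v,\partial_nv\rangle=\tfrac12\|\nabla v\|^2+s\|\partial_nv\|^2.\tag{23}$$

For $s\ge0$, (23) and the analogue of (10) yield $\|\nabla v\|+\|t\nabla^2v\|\lesssim\|(L-s\partial_n)v\|$.

Now repeat the induction of Appendix II for $v\in M^{-w-1,-d-2}$. Use $t$, $\partial_n$ and $\partial_1,\dots,\partial_{n-1}$ in place of $g$, $N$ and the $X_{il}$, and words with exactly $d-w$ letters $t\partial_i$. Here $[\partial_n,L]=-\Delta$. The remainders have weight exactly $w+1$ and order at most $d+1$. They vanish if $w=d$, and are otherwise controlled by the case $(w,d-1)$. Iterating the resulting estimates gives

$$\|Dv\|\lesssim\|L^jv\|\qquad(v\in M^{-j,-2j})\tag{24}$$

for every $D\in\mathcal D_0$ of weight exactly $j$ and order at most $2j$.

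### C. The boundary layer

If $n=1$, set $\Pi=0$ and go to Section D below. Otherwise put $\xi_i=-\mathrm i\partial_i$ for $i<n$.

*1) A module of test vectors.* Let $\mathcal K\subset\mathcal H_x$ be the closed span of the $\xi^\beta u_j$ with $|\beta|=k+j$. Let $R$ shift $\xi^\beta u_j$ to $\xi^\beta u_{j+1}$. By (24) and (22), the maps $T_i=\xi_iR$ are commuting bounded self-adjoint operators on $\mathcal K$. Put $|T|=(\sum T_i^2)^{1/2}$. Let $\mathcal K^\lambda$ be the spectral subspace where $|T|\ge1/\lambda$, and let $\mathcal K_c=\bigcup_\lambda\mathcal K^\lambda$.

Let $\xi_i$ and $L$ act on $\mathcal K_c$ as $T_i|T|^{-1}$ and $|T|^{-1}$, and form the $\mathcal D_0$-module

$$\mathcal T=\mathcal D_0\otimes_{\mathbb C[\xi,L]}\mathcal K_c .$$

On $\mathcal T$ we have $|\xi|^2:=\sum\xi_i^2=1$. For $D$ of weight exactly $w$, map $D\otimes z$ to

$$\big(D|\xi|^{2r}R^{2r+w}\big)\big(|T|^{-2r-w}z\big)\in\mathcal H_x .\tag{25}$$

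For large $r$ the first factor is bounded, by (24). Since $|\xi|^2R^2=|T|^2$, the result is independent of $r$ and respects the tensor relations. This gives $\mathcal T$ a semidefinite inner product.

Identities (20)–(23) remain valid when one or both arguments lie in $\mathcal T$, with $t\mathcal T$ in place of $tM^{0,-1}$. To use $D\otimes z$ as an element of $M^{w_0,d_0}$, take $r$ large, insert $D|\xi|^{2r}R^{2r+w-w_0}y$, and let finite combinations $y$ of the generators of $\mathcal K$ tend to $|T|^{-2r-w+w_0}z$.

The set of $\psi\in\mathcal T$ such that all $\xi^\beta\psi$ are null is a submodule. Indeed, (21) makes $t\xi_i$ symmetric, so $t\psi=\sum t\xi_i(\xi_i\psi)$ is null. By (22), $L\psi$ is orthogonal to $\sum\xi_i\mathcal T=\mathcal T$, and then $\partial_n\psi$ is null by (23). The same reasoning applies to each $\xi^\beta\psi$. We replace $\mathcal T$ by its quotient by this submodule.

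*2) Test vectors are exponential polynomials.* Let $z\in\mathcal K^\lambda$. Since $(L-2j\partial_n)\Delta^j=\Delta^jL$, identity (23) and Young's inequality give

$$\|\Delta^j\xi_iz\|\le(4j+1)^{-1/2}\,\big\|\Delta^j|T|^{-1}z\big\| .$$

Let $b_j<\infty$ be the norm of $z\mapsto\Delta^jz$ on $\mathcal K^\lambda$. Writing $z=\sum\xi_i(\xi_iz)$ gives $b_j\le(n-1)\lambda(4j+1)^{-1/2}b_j$. Hence $\Delta^j\mathcal K^\lambda=0$ for large $j$.

It follows that $\Delta=\partial_n^2-1$ is locally nilpotent on $\mathcal T$. So $\mathcal T=\mathcal T_+\oplus\mathcal T_-$ as a module, with $\partial_n\pm1$ locally nilpotent on $\mathcal T_\pm$. Using $[\partial_n,t]=1$ and induction on the order of nilpotency, $\ker(\partial_n\pm1)^j$ is spanned by the $t^ae$ with $a<j$ and $\partial_ne=\mp e$.

On $\mathcal T_-$ we have $L(t^ae)=-(2a+1)t^ae$ plus lower powers of $t$. Therefore $\prod_{a<j}(L+2a+1)$ maps $\mathcal K^\lambda$ into $\mathcal T_+$. It also maps $\mathcal K^\lambda$ onto itself, because $L$ acts there as a bounded positive operator. Hence $\mathcal T=\mathcal T_+$.

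*3) The inner product is an integral.* On $\mathcal T$ define

$$G_\pm(v,y)=\langle v,y\rangle\pm\sum_i\langle\xi_iv,\xi_iy\rangle .$$

By (20) and $|\xi|^2=1$, we have $G_\pm(\xi_lv,y)=\pm G_\pm(v,\xi_ly)$. Both forms satisfy (21), so $t\xi_i$ is symmetric for both. Thus $G_\pm(tv,y)=\pm G_\pm(v,ty)$.

Take $v=t^ae$ and $y=t^be'$ with $e,e'\in\ker(\partial_n+1)$. Then (21) with $i=n$ reads

$$(a+b+1)G_\pm(v,y)=G_\pm(tv,y)+G_\pm(v,ty).$$

This forces $G_-=0$. So $t$ and the $\xi_i$ are symmetric for $\langle\cdot,\cdot\rangle$, and the recursion gives

$$\langle t^ae,t^be'\rangle=2\langle e,e'\rangle\int_0^\infty t^{a+b}\exp(-2t)\,\mathrm dt .$$

Let $E$ be the Hilbert space obtained from $\ker(\partial_n+1)$ and $2\langle\cdot,\cdot\rangle$. The map $t^ae\mapsto t^a\exp(-t)e$ identifies the closure of $\mathcal T$ in $\mathcal H_x$ with $L^2(\mathbb R_+;E)$. Under it, $\partial_n=\mathrm d/\mathrm dt$, and the $\xi_i$ are commuting self-adjoint operators on $E$ with $|\xi|^2=1$.

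*4) Projection.* Let $\Pi$ be the orthogonal projection onto this subspace. For $v\in M^{-r,-r}$ set

$$\hat v=\sum_{i_1,\dots,i_r<n}\xi_{i_1}\cdots\xi_{i_r}\,\Pi(\xi_{i_1}\cdots\xi_{i_r}v)\in L^2(\mathbb R_+;E).$$

Testing against $\mathcal T$ or $t\mathcal T$ suffices to identify weak derivatives on $(0,\infty)$. Indeed, a tempered distribution supported in $[0,\infty)$ that annihilates every $t^a\exp(-t)$ has zero Laplace transform.

For $v\in M^{-1,-1}$, such testing in (20) gives $\xi_l\Pi(\partial_iv)=\partial_i\Pi(\xi_lv)$ for all $i\le n$ and $l<n$. Multiplying by $\xi_l$ and summing gives $\Pi(\partial_iv)=\partial_i\hat v$. Applied to tangential derivatives of $v\in M^{-r,-r}$, this yields $\widehat{\partial_iv}=\partial_i\hat v$ for every $r\ge1$. Similarly, (21) gives $\Pi(t\partial_iv)=t\partial_i\Pi v$ for $v\in M^{0,-1}$.

In particular, $\hat{\boldsymbol u}\in H^k(\mathbb R_+;E^q)$, and $\Pi\partial^\alpha\boldsymbol u=\partial^\alpha\hat{\boldsymbol u}$ for $|\alpha|=k$. If $v$ is a component of $\boldsymbol B_x\boldsymbol u$, then (20) holds with any $y=\psi\in\mathcal T$. Integrating by parts leaves $\langle\hat v(0),\xi_l\psi(0)\rangle_E=0$ for all $\psi$ and $l$. Hence $\boldsymbol B_x\hat{\boldsymbol u}(0)=0$.

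Diagonalize the $\xi_i$ by the spectral theorem and apply (G2) at each $\theta$. This shows that the $\Pi$-part of $f_x$ is non-negative.

Finally, the $\Pi$-parts satisfy (20) and (21) by ordinary integration by parts. For (20) we use that $v=tv'$ implies $\hat v=t\,\Pi v'$, so $\hat v(0)=0$. The complementary form $\langle(1-\Pi)v,(1-\Pi)y\rangle$ therefore satisfies (20)–(23) as well.

### D. The remainder

From now on, $\langle\cdot,\cdot\rangle$ denotes the complementary form. The vectors $\xi^\beta u_j$ with $|\beta|=k+j$ and $j\ge1$ are null, because they lie in the range of some $T_i$ and hence in the closure of $\mathcal K_c$. Call a monomial $t^a\partial^\alpha u_j$ *oblique* if $\alpha_i>0$ for some $i<n$.

*Claim 1: Oblique monomials of $M^{0,-1}$ are null.*

First let $a=0$ and $j\ge2$, and induct on $\alpha_n$. The case $\alpha_n=0$ was just noted. Otherwise write the monomial as $\partial_n\partial_iy$ with $i<n$ and $y\in M^{-2,-4}$. By (22),

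$$\|L\partial_iy\|^2=-\langle\partial_i^2y,L^2y\rangle,$$

which vanishes by induction. Then (23) shows that $\partial_n\partial_iy$ is null.

By (21), each $t\partial_l$ maps null vectors of $M^{0,-2}$ to null vectors. Applying at most $j-1$ such operators proves the claim for all $a$ when $j\ge2$. The case $j=1$ follows from $u_1=Lu_2$, and $M^{0,-1}$ has no monomials with $j=0$.

*Claim 2: Oblique monomials of $M^{0,0}$ are orthogonal to $M^{0,-1}$.*

After raising the level and using Claim 1, we need only consider $\partial_iy$ with $i<n$ and $y\in tM^{0,-1}$. Moving derivatives to the left writes any element of $M^{0,-1}$ as a sum of terms $\partial_lv$ with $v\in M^{-1,-2}$. By (20) and Claim 1, $\langle\partial_lv,\partial_iy\rangle=\langle\partial_iv,\partial_ly\rangle=0$.

For $|\alpha|=k+2j$, put $\boldsymbol v^j_\alpha=t^j\partial^\alpha\boldsymbol u_j$. Let $\boldsymbol G^j_{\alpha\beta}$ be the $q\times q$ matrix of inner products between the components of $\boldsymbol v^j_\alpha$ and $\boldsymbol v^j_\beta$.

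For $j\ge1$, apply (20) with $i\ne l$ to monomials $t^j\partial^{\alpha'}u_j$ and $t^j\partial^{\beta'}u_j$ with $|\alpha'|=|\beta'|=k+2j-1$. A term in which $\partial_n$ falls on $t^j$ vanishes by Claim 2. So derivatives can be exchanged between the two factors, and $\boldsymbol G^j_{\alpha\beta}$ depends only on $\alpha+\beta$.

Next let $j\ge0$, $r=k+2j$ and $\boldsymbol y=t^j\partial_n^{r+1}\boldsymbol u_{j+1}$. The components of $\boldsymbol y$ lie in $M^{0,-1}$; let $\boldsymbol Y_j\succeq0$ be their Gram matrix. By $\boldsymbol u_j=L\boldsymbol u_{j+1}$ and Claim 1, up to null vectors,

$$\boldsymbol v^j_\alpha=-\sum_l\boldsymbol v^{j+1}_{\alpha+2e_l}-(r+1)\,\delta_{\alpha,re_n}\,\boldsymbol y .$$

By Claim 2, $\boldsymbol y$ is orthogonal to every $\boldsymbol v^{j+1}_\beta$ except $\boldsymbol v^{j+1}_{(r+2)e_n}=(t\partial_n-j)\boldsymbol y$. By (21), the two cross terms with that vector sum to $-(2j+1)\boldsymbol Y_j$. Since $(r+1)^2-(r+1)(2j+1)=k(r+1)$,

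$$\boldsymbol G^j_{\alpha\beta}=\sum_{l,l'}\boldsymbol G^{j+1}_{\alpha+2e_l,\,\beta+2e_{l'}}+k(r+1)\,\delta_{\alpha+\beta,\,2re_n}\,\boldsymbol Y_j .\tag{26}$$

In particular, $\boldsymbol G^0_{\alpha\beta}$ also depends only on $\alpha+\beta$.

We can therefore define a linear functional $\ell_j$ on real symmetric matrices of forms of degree $2k+4j$, by pairing the coefficient of $\zeta^{\alpha+\beta}$ with $\boldsymbol G^j_{\alpha\beta}$. As $\boldsymbol G^j$ is a Gram matrix, $\ell_j$ is non-negative on SOS matrices. By (26),

$$\ell_0(\boldsymbol S)\ge\ell_j\big(|\zeta|^{4j}\boldsymbol S\big)\qquad\text{whenever }\boldsymbol S(e_n)\succeq0 .\tag{27}$$

If a real symmetric matrix of forms of degree $2k$ is positive definite on the unit sphere, its product with $|\zeta|^{4j}$ is an SOS matrix for large $j$. This matrix version of [7] follows from [17, Theorem 2], applied on the sphere, by homogenization. By (G1), it applies to $\boldsymbol S_x+\varepsilon|\zeta|^{2k}\boldsymbol I$. Letting $\varepsilon\to0$ in (27) gives $\ell_0(\boldsymbol S_x)\ge0$. This number is the value of $f_x$ in the complementary form, so the proof is complete for $x\in\partial\Omega$.

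For $x\in\Omega$, use $\langle\cdot,\cdot\rangle_x$ itself and $\boldsymbol v^j_\alpha=g^j\partial^\alpha\boldsymbol u_j$. All of $V^{0,-1}$ is null. Hence (17) shows that $\boldsymbol G^j_{\alpha\beta}$ depends only on $\alpha+\beta$ for $j\ge1$, and (26) holds with $\boldsymbol Y_j=0$. The preceding two paragraphs apply unchanged. □
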